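# Soft Switching with Reused Observations: The Minimax Exponent of log P Is Two Thirds

Claude

*Autonomous unpublished manuscript*

A decision maker must choose among the hypotheses reported by $m$ social learning networks. It holds $M$ trusted observations from each network, but the networks have already used these observations. We assume that all trusted observations are i.i.d. from one of $P$ known distributions, and that some unidentified network reports the truth and keeps its observations from the others. An error is the selection of a report at Bhattacharyya distance at least $\gamma$ from the truth. For fixed $m$, fixed $\gamma$, and a fixed error probability of at most $10^{-3}$, we show that the window needed in the worst case over models is $M=(\log P)^{2/3+o(1)}$. The upper bound comes from a new rule that audits each report against its own expected score. The lower bound holds for every switching rule. The bounds differ by a factor $O((\log\log P)^{2/3})$, and they agree up to constants when $\log\log P\le\gamma\le(\log P)^{1/3}$. With two networks and small $\gamma$, the soft switching rule of Bhotto and Tay can need order $\log P/\gamma$ observations, as many as a decision maker who ignores the networks.

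**Additional Key Words and Phrases:** Non-Bayesian social learning, misinforming agent, observation reuse, varentropy, minimax lower bound

## 1 INTRODUCTION

Misinforming agents can lead a social learning network to a false hypothesis. Bhotto and Tay [2] protect against this by running several networks and assuming that at least one is not infected. In their MORV algorithm, each network nominates a hypothesis. A decision maker then scores the nominees on the last $M$ observations of a few selected agents, at least one from each network. The attraction is that the decision maker compares only $m$ hypotheses instead of all $P$. In the simulations of [2], MORV outpaces centralized fusion (CF), which uses the selected agents alone.

However, the selected agents are members of the networks, so their observations are used twice: to produce the nominees, and to judge them. An infected network can nominate a false hypothesis that fits its own selected agent unusually well. The observations of the non-infected network are free of this effect, but the decision maker does not know which ones they are. We ask how much of the benefit of the short list survives, under the best possible switching rule.

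### 1.1 Related Work

Convergence rates within one honest network are given in [11], and the gap to a centralized detector is studied in [4, 8, 12]. The choice of an expert to follow is treated in [13] through loss exponents. These results do not concern reports that were fitted to the judge's own data.

Selecting among $P$ distributions takes order $\log P$ samples at fixed accuracy [6, 9]. A short list removes the dependence on $P$ if the trusted sample is independent of the list, a fact used in semi-verified learning [5]. Comparative tests of experts [1] use outcomes that arrive after the forecasts. Refereed learning [3] has two competing provers, and its verifier can draw samples and query the ground truth. For a hypothesis that depends on the validation data, the general guarantee is a union bound over its possible values [7], which brings $\log P$ back. This is the best previous bound we know for our problem, and we know of no previous lower bound that grows with $P$.

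We borrow three ideas. The upper bound uses the fact that a Bayes mixture has cumulative log-loss regret at most $\log P$, as in [14]. The lower bound ends with Le Cam's comparison of two mixtures [9]. Its model was suggested by random walks on lattices over function fields, which underlie Ramanujan complexes [10], although we use no theorem from that subject.

### 1.2 Our Contributions

We study a fixed-window version of the architecture in [2], in which the selected agents share one correctly specified likelihood model. For two networks, small $\gamma$, and a small fixed error probability, the worst-case window lengths have the following orders as $P$ grows.

| Setting | Window length |
|---|---|
| Trusted observations independent of the reports (classical) | $1/\gamma$ |
| Reused observations, MORV or CF | $\log P/\gamma$ |
| Reused observations, our audited rule | at most $(\log P)^{2/3}/\gamma$ |
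| Reused observations, any rule | at least $(\log P/\log\log P)^{2/3}/\gamma$ |

The last two rows are our main results, Propositions 3 and 4. They also match in their dependence on the error probability, within the range stated in Proposition 4. Thus a short list saves a power of $\log P$ even when it was fitted to the trusted data, and no rule can save a larger power. We also give a simple rule whose window is controlled by the varentropy instead of $P$.

Section 2 sets up the problem and examines MORV. Section 3 presents the two rules, and Section 4 analyzes the audited rule. Section 5 gives the lower bound, which is proved in Appendix A. Section 6 concludes.

## 2 SOFT SWITCHING WITH REUSED OBSERVATIONS

A *model* is a family of probability mass functions $l_a=l(\cdot|a)$, $a\in\Theta$, on a finite alphabet, with $|\Theta|\le P$. The decision maker knows the model. We write $l_a^M$ for the $M$-fold product and

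$$B(a,b)=-\log\sum_s\sqrt{l_a(s)l_b(s)}$$

for the Bhattacharyya distance. Hypotheses $a$ and $b$ are *far* if $B(a,b)\ge\gamma$. Logarithms are natural.

Network $\rho\in\{1,\dots,m\}$, where $m\ge2$, supplies a report $\check\theta_\rho\in\Theta$. Its selected agent supplies a window $X_\rho=(s_{\rho,1},\dots,s_{\rho,M})$.

**ASSUMPTION 1.** *The $mM$ observations are i.i.d. from $l_{\theta^*}$ for some $\theta^*\in\Theta$.*

**ASSUMPTION 2.** *For some index $h$, unknown to the decision maker, $\check\theta_h=\theta^*$ and $X_h$ is independent of $(X_\rho,\check\theta_\rho)_{\rho\ne h}$.*

The other networks may therefore know $\theta^*$, pool their own windows, and collude. A *scenario* consists of $\theta^*$, $h$, and a joint law that satisfies both assumptions. If network $h$ is correct only with probability $1-\delta'$, our upper bounds on the error probability increase by $\delta'$.

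**DEFINITION 1.** *A switching rule is a possibly randomized function of the windows and reports that selects one of the reports. It errs if the selected report is far from $\theta^*$.*

**DEFINITION 2.** *The minimax window $M^*(P,\gamma,\delta,m)$ is the least $M$ such that every model with at most $P$ hypotheses has a switching rule with error probability at most $\delta$ in every scenario.*

With the windows and reports held fixed and equal initial weights, the MORV update [2, Eq. (18)] selects a report $a$ that maximizes

$$\sum_{\rho=1}^m\sum_{k=1}^M\Big(\log l_a(s_{\rho,k})-\beta\log^2 l_a(s_{\rho,k})\Big).\tag{1}$$

For $\beta=0$, a union bound over $\Theta$ bounds the error by $Pe^{-mM\gamma}$. The resulting dependence on $P$ is real.

**PROPOSITION 1.** *There are absolute constants $c>0$ and $P_0$ with the following property. Let $m=2$, $P\ge P_0$, $0<\gamma\le1/128$ and $1\le M\le c\log P/\gamma$. There is a model in which all pairs of distinct hypotheses are far and*

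*(i) in some scenario, rule (1) errs with probability at least $1/3$ for every $\beta\ge0$;*

*(ii) every estimator that uses only the windows misses a uniformly random $\theta^*$ with probability at least $1/3$.*

**PROOF.** Let $\epsilon=\sqrt{8\gamma}\le1/4$. Let $l_0$ be uniform on $\{-1,1\}^{P-1}$, and let $l_b(s)=l_0(s)(1+\epsilon s^{(b)})$ for $1\le b<P$, where $s^{(b)}$ is coordinate $b$. Then

$$e^{-2B(0,b)}=\tfrac12\big(1+\sqrt{1-\epsilon^2}\big)\le e^{-\epsilon^2/4},$$

and $B(b,b')=2B(0,b)$ for distinct $b,b'\geq 1$. So all pairs are far. Since $D(l_b\|l_0)\le\epsilon^2$, Fano's inequality gives (ii).

For (i), let $\theta^*=0$ and $h=1$. Let $S_\rho(b)$ be the sum of coordinate $b$ over $X_\rho$, and let network 2 report a maximizer $\hat b$ of $S_2$. The standard lower bound on binomial tails says that a sum of $M$ fair signs is at least $x$ with probability at least $e^{-C_0(1+x^2/M)}$, for $0\le x\le M$ and an absolute $C_0$. For small $c$, each of the $P-1$ independent sums $S_2(b)$ therefore reaches $4\epsilon M$ with probability at least $e^{-C_0}P^{-1/2}$. Given $X_2$, we have $S_1(\hat b)\ge0$ with probability at least $1/2$. Hence $S_1(\hat b)+S_2(\hat b)\ge4\epsilon M$ with probability at least $1/3$ for large $P$.

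Put $\lambda=(P-1)\log2$ and $u=\log(1+\epsilon s^{(\hat b)})$. An observation $s$ contributes

$$(1+2\beta\lambda)u-\beta u^2\ \ge\ (1+2\beta\lambda)\big(\epsilon s^{(\hat b)}-\tfrac32\epsilon^2\big)$$

to the score of $\hat b$ minus the score of $0$. Here we used $u\ge\epsilon s^{(\hat b)}-\epsilon^2$, $u^2\le2\epsilon^2$, and $\beta/(1+2\beta\lambda)\le1/4$. On the event above, the sum over the $2M$ observations is positive. $\square$

**REMARK 1.** Assumption 2 lies between two simple cases. If the decision maker can freeze the reports and collect $M$ new observations, maximum likelihood errs with probability at most $me^{-M\gamma}$. Our lower bounds thus concern decisions made from observations that were already used. This is the case when a fixed record is replayed, as in the recommendation experiment of [2].

If instead a false report could depend on both windows in Proposition 1, it could be drawn from the posterior. The two reports would be exchangeable given the windows, and part (ii) would force an error probability of at least $1/6$ on every rule.

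## 3 VARENTROPY AND AUDITED SWITCHING

Rule (1) lets a good fit on one window make up for a bad fit on another. The *max-min rule* prevents this by selecting a report $a$ that maximizes $\min_\rho l_a^M(X_\rho)$. Its error is controlled by the varentropy $V=\operatorname{Var}(\log l_{\theta^*}(s))$, where $s\sim l_{\theta^*}$.

**PROPOSITION 2.** *Under Assumptions 1 and 2, the max-min rule errs with probability at most*

$$(m-1)\Big(\frac{2V}{M\gamma^2}+e^{-M\gamma/2}\Big).$$

**PROOF.** Let $Y_\rho=\log l_{\theta^*}^M(X_\rho)$. For $\rho\ne h$, Chebyshev's inequality gives $\mathbb P(Y_\rho\le Y_h-M\gamma)\le2V/(M\gamma^2)$. The reports are independent of $X_h$. For a far report $a$, Markov's inequality for the square root of the likelihood ratio gives

$$\mathbb P\big(\log l_a^M(X_h)\ge Y_h-M\gamma\big)\le e^{-M\gamma/2}.$$

Outside these events, every far report has a smaller minimum than $\theta^*$. $\square$

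The varentropy can be arbitrarily large for a given $P$. To obtain a bound for all models, we measure each likelihood against a Bayes predictor and clip the result. Clipping can make a false report score better than the truth on average. We therefore compare each report's score with the value that the report itself predicts.

Let $\nu=\lceil6/\gamma\rceil$ and $\Gamma=\nu\gamma\ge\max(6,\gamma)$. Take $M=n\nu$, and divide $X_\rho$ into blocks $x_{\rho,1},\dots,x_{\rho,n}$ of length $\nu$. Write $p_a=l_a^\nu$, and define the predictor from the first window by

$$q_i(x)=\frac{\sum_{a\in\Theta}p_a(x)\prod_{j<i}p_a(x_{1,j})}{\sum_{a\in\Theta}\prod_{j<i}p_a(x_{1,j})}.$$

With $\tau=8(1+(\log P)/n)$, set

$$T_i(a,x)=\max\Big\{-\Gamma,\ \min\Big\{\tau,\ \log\frac{p_a(x)}{q_i(x)}\Big\}\Big\},$$

where $\log(0/0)=0$. The observed shortfall of $a$ on window $\rho$, and its predicted shortfall on data from $b$, are

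$$Z_\rho(a)=\sum_{i=1}^n\Big(\sum_xp_a(x)T_i(a,x)-T_i(a,x_{\rho,i})\Big),$$

$$\Delta(a,b)=\sum_{i=1}^n\sum_x\big(p_a(x)-p_b(x)\big)T_i(a,x).$$

Report $a$ *passes* if $Z_\rho(a)<n\Gamma/16$ for every $\rho$. It *outranks* $b$ if $\Delta(a,b)\ge n\Gamma/8$, which means that $a$ would be expected to fail if $b$ were true.

The *audited rule* selects a passing report that no passing report outranks. If there is none, it selects arbitrarily. The rule sums over $\Theta$ and over the block alphabet, and we make no claim about its running time.

## 4 ERROR ANALYSIS FOR AUDITED SWITCHING

**PROPOSITION 3.** *For every model, under Assumptions 1 and 2, the audited rule errs with probability at most*

$$3m\exp\Big(-\frac{n\Gamma^2}{128(\tau+\Gamma)^2}\Big).\tag{2}$$

*Consequently, there is an absolute constant $C$ such that for all $P,m\ge2$, $\gamma>0$ and $\delta\in(0,1)$,*

$$M^*(P,\gamma,\delta,m)\le C\Big\lceil\frac1\gamma\Big\rceil\left[\Big(\frac{\log P}{\max(\gamma,1)}\Big)^{2/3}\Big(\log\frac{3m}\delta\Big)^{1/3}+\log\frac{3m}\delta\right].\tag{3}$$

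**PROOF.** Write $\theta=\theta^*$. We use the Azuma–Hoeffding inequality: a sum of $n$ martingale differences, each lying in a predictable interval of length $R$, is at least $y>0$ with probability at most $e^{-2y^2/(nR^2)}$.

*Step 1: the truth is seldom clipped from above.* Let

$$r_i=\frac{p_\theta(x_{1,i})}{q_i(x_{1,i})},\qquad u_i=p_\theta\{x:p_\theta(x)>e^\tau q_i(x)\}.$$

The product of the $q_i(x_{1,i})$ is the average over $\Theta$ of the likelihoods of $X_1$. Hence $\prod_ir_i\le P$.

Each $1/r_i$ has conditional mean at most one, so $\mathbb E\prod_i(1+1/r_i)\le2^n$. Except with probability $(2/e)^n$, we therefore have

$$\tau\sum_i\mathbf 1\{r_i>e^\tau\}\le\sum_i\log(1+r_i)=\sum_i\log r_i+\sum_i\log(1+1/r_i)\le\log P+n.$$

In that case at most $n/8$ of the indicators equal one. Their conditional means are the $u_i$. Azuma–Hoeffding now shows that

$$\sum_iu_i\le n/4\tag{4}$$

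except with probability $(2/e)^n+e^{-n/32}\le2e^{-n/32}$.

*Step 2: the truth and each far hypothesis are comparable.* For any $a$,

$$\Delta(\theta,a)+\Delta(a,\theta)=\sum_i\sum_x\big(p_\theta(x)-p_a(x)\big)\big(T_i(\theta,x)-T_i(a,x)\big).\tag{5}$$

Every term is nonnegative, because $T_i(a,x)$ is a nondecreasing function of $p_a(x)$. Suppose that $a$ is far from $\theta$, and let

$$G_i=\big\{x:\ p_a(x)\le e^{-\Gamma/2}p_\theta(x),\ \ 0<e^{-\Gamma/2}q_i(x)\le p_\theta(x)\le e^\tau q_i(x)\big\}.$$

Since $\sum_x\sqrt{p_a(x)p_\theta(x)}\le e^{-\Gamma}$ and $\Gamma\ge6$,

$$p_\theta\{p_a>e^{-\Gamma/2}p_\theta\}\le e^{-3\Gamma/4}<0.05,\qquad p_\theta\{p_\theta<e^{-\Gamma/2}q_i\}\le e^{-\Gamma/2}<0.05.$$

Thus $p_\theta(G_i)\ge0.9-u_i$. On $G_i$ we have $p_\theta-p_a\ge0.95p_\theta$ and $T_i(\theta,x)-T_i(a,x)\ge\Gamma/2$. When (4) holds, (5) gives

$$\Delta(\theta,a)+\Delta(a,\theta)\ge0.475\,\Gamma\sum_i(0.9-u_i)\ge n\Gamma/4.$$

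So, simultaneously for all far $a$, either $a$ outranks $\theta$ or $\theta$ outranks $a$.

*Step 3: the audits are accurate.* Let $\varepsilon$ denote the exponential in (2). Each $Z_\rho(\theta)$ is a martingale sum when the blocks of all windows are revealed in time order. Its increments lie in intervals of length $\tau+\Gamma$. Hence $\theta$ passes except with probability $m\varepsilon$.

Now condition on $(X_\rho,\check\theta_\rho)_{\rho\ne h}$ and reveal $X_h$ block by block. By Assumption 2 these blocks are still i.i.d. from $p_\theta$. The predictor $q_i$ is known before block $i$, whether or not $h=1$. For a report $a=\check\theta_\rho$ with $\rho\ne h$,

$$\Delta(a,\theta)-Z_h(a)=\sum_i\Big(T_i(a,x_{h,i})-\sum_xp_\theta(x)T_i(a,x)\Big)$$

is therefore a martingale sum. It is less than $n\Gamma/16$ except with probability $\varepsilon$. Outside an event of probability $(m-1)\varepsilon$, every report that outranks $\theta$ thus fails to pass.

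*Step 4: conclusion.* Suppose that none of the exceptional events occurs. Then $\theta$ passes and no passing report outranks it, so the rule has an eligible report. A far report either outranks $\theta$ and fails, or is outranked by the passing report $\theta$. In both cases it is not selected. The exceptional events have total probability at most $(2m-1)\varepsilon+2e^{-n/32}\le3m\varepsilon$, which proves (2).

Finally, put $F=(\log P)/\Gamma$ and $\Lambda=\log(3m/\delta)$. Since $(\tau+\Gamma)/\Gamma\le3+8F/n$, the bound (2) is at most $\delta$ when $n\ge128\Lambda(18+128F^2/n^2)$. An integer $n=O(\Lambda+F^{2/3}\Lambda^{1/3})$ satisfies this. Together with $\nu\le6\lceil1/\gamma\rceil$, this proves (3). $\square$

**REMARK 2.** The only union bounds are over the $m$ networks. The size of $\Theta$ enters through the clipping level $\tau$, which decreases as the window grows. If all pairs of distinct hypotheses are far, the rule identifies $\theta^*$ exactly whenever it does not err.

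## 5 A LOWER BOUND FOR ALL SWITCHING RULES

**PROPOSITION 4.** *There are absolute constants $c>0$ and $P_0$ with the following property. Let $P\ge P_0$, $m\ge2$ and $0<\gamma\le(\log P)^{1/3}$, and put*

$$D=\frac{\log P}{\max(\gamma,\log\log P)}.$$

*For $e^{-D}\le\delta\le10^{-3}$,*

$$M^*(P,\gamma,\delta,m)\ge\frac c{m-1}\Big\lceil\frac1\gamma\Big\rceil D^{2/3}\Big(\log\frac1\delta\Big)^{1/3}.\tag{6}$$

**PROOF.** See Appendix A. $\square$

For fixed $m$, throughout this range of parameters, the ratio of (3) to (6) is $O((\log\log P)^{2/3})$. It is $O(1)$ when $\gamma\ge\log\log P$. In particular, for fixed $m$, $\gamma$ and $\delta\le10^{-3}$,

$$M^*(P,\gamma,\delta,m)=(\log P)^{2/3+o(1)}.$$

The construction works as follows. Each informative observation has a random level between $1$ and $L$. Given its window, an infected network can find a far hypothesis that explains every such observation as coming from one level lower. Each report then fits its own window, and the only trace of the fraud is a shift of the levels by one. Detecting this shift takes about $L^2$ observations. Up to logarithmic factors, the model needs one bit per level for each observation to be explained, so $\log P$ is about $L^3$.

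**REMARK 3.** For $m=2$, the attack needs only a misinforming agent of the kind considered in [2]. The proof draws the false report $b$ with probability proportional to $K(a,b)l_b^M(X_2)$, where $a$ is the truth and $K$ is a fixed kernel. It uses only windows for which this distribution is defined.

Let the infected network consist of the selected agent and one misinforming agent, with equal pooling weights in the update of [11]. The selected agent reuses its window in every round. The misinforming agent uses a fixed corrupted likelihood proportional to $K(a,b)e^{g_b}$, where the $g_b$ are independent standard Gumbel variables drawn in advance. The beliefs concentrate on the maximizer of $K(a,b)l_b^M(X_2)e^{g_b}$. By the Gumbel-max identity, this maximizer has the required distribution. The misinforming agent never needs to read the trusted observations.

**REMARK 4.** For $\gamma\le1/8$, the order of (6) also applies to procedures that may output any distribution within Bhattacharyya distance less than $\gamma$ of the truth, such as a mixture of the reported likelihoods. Apply the construction with $8\gamma$ in place of $\gamma$. In the Hellinger metric $\sqrt{1-e^{-B}}$, the two reports are then at least $2\sqrt\gamma$ apart. A successful output is less than $\sqrt\gamma$ from the truth, so the nearer report is the true one.

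## 6 CONCLUSION

For a fixed number of networks with a common, correctly specified likelihood model, we have determined the exponent of $\log P$ in the worst-case cost of reusing trusted observations for soft switching. The exponent is $1$ for the pooled likelihood score and $2/3$ for the best rule.

Two gaps remain. For small $\gamma$, our bounds differ by $(\log\log P)^{2/3}$. In addition, although the two reports in our lower bound are always far, the hypothesis set contains other pairs that are close. We do not know the optimal exponent when all pairs in $\Theta$ are required to be far.

## A PROOF OF PROPOSITION 4

We take $m=2$ until the last paragraph.

### A.1 The Model

Fix integers $L\ge2$ and $N\ge1$, a positive multiple $d$ of $8$, and $\xi\in(0,1]$. Let $\mathcal R=\mathbb F_2[t]/(t^{L+1})$. Write a row vector $c\in\mathcal R^d$ as $\sum_{i=0}^Lc_it^i$ with $c_i\in\mathbb F_2^d$, and let

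$$\mathcal V_j=\{c\in\mathcal R^d:\ c_i=0\text{ for all }i\ge j\}.$$

In particular, $\mathcal V_0=\{0\}$. For $0\le j\le L$, put

$$\omega_j=\min(j,L+1-j),\qquad W=\sum_{j=1}^L\omega_j^2,\qquad v(j)=\omega_j^2/W.$$

We have $W\ge2$ and $W\ge\int_0^L\min(x,L-x)^2dx=L^3/12$. A *level* $J$ equals $0$ with probability $1-\xi$, and equals $j\in\{1,\dots,L\}$ with probability $\xi v(j)$.

The hypothesis set is $\Theta=\mathrm{GL}_d(\mathcal R)^N$, so that

$$|\Theta|\le2^{Nd^2(L+1)}\le e^{2Nd^2L}.\tag{7}$$

To draw an observation under $a=(a_1,\dots,a_N)$, choose a uniform *cell* $z\in\{1,\dots,N\}$, an independent level $J$, and a uniform $c\in\mathcal V_J$. The observation is $(z,ca_z)$.

Let $U_1,\dots,U_N$ be independent and uniform among the binary $d\times d$ matrices of rank $d/2$ whose square is zero. Let $A_z=\mathrm{Id}+tU_z$. A random *neighbor* $b$ of $a$ is given by $b_z=A_za_z$, and we denote its law by $K(a,\cdot)$. In characteristic two, $A_z^2=\mathrm{Id}$. Hence $b\in\Theta$ and

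$$K(a,b)=K(b,a).\tag{8}$$

### A.2 Two Properties of Neighbors

**LEMMA 1.** *If $K(a,b)>0$, then $e^{-B(a,b)}\le1-\xi+3\xi2^{-d/4}$.*

**PROOF.** Let $\epsilon=2^{-d/2}$, and write $\operatorname{im}U=\{uU:u\in\mathbb F_2^d\}$. Classify an observation $(z,y)$ by the vector $ya_z^{-1}$. It is in $S_0$ if this vector is zero. It is in $S_1$ if the highest nonzero coefficient of this vector lies in $\operatorname{im}U_z$, and in $S_2$ otherwise.

Level $0$ always gives $S_0$. Consider a level $j\ge1$. Under $a$, the coefficient $c_{j-1}$ lies outside $\operatorname{im}U_z$ with probability $1-\epsilon$, which gives $S_2$. Under $b$, the vector is $cA_z$. Its coefficient of $t^j$ is $c_{j-1}U_z$, which is nonzero with probability $1-\epsilon$, and this gives $S_1$.

Thus $l_a(S_1)$ and $l_b(S_2)$ are at most $\xi\epsilon$. Under either hypothesis, $S_0$ has mass at most $1-\xi+\xi\epsilon$ and the other two sets have mass at most $\xi$. Cauchy–Schwarz on each set gives $e^{-B(a,b)}\le1-\xi+\xi\epsilon+2\xi\sqrt\epsilon$. $\square$

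The next lemma shows that samples from an *unknown* neighbor of $a$ look like samples from $a$ at one level higher.

**LEMMA 2.** *Let $r\le d/4$ and $j_1,\dots,j_r\in\{1,\dots,L-1\}$. Let $c^{(1)},\dots,c^{(r)}$ be independent and uniform in $\mathcal V_{j_1},\dots,\mathcal V_{j_r}$. Let $A=\mathrm{Id}+tU$ be an independent random matrix as above. The law of $(c^{(1)}A,\dots,c^{(r)}A)$ is within total variation distance $2^{-d/4}$ of the uniform law on $\prod_i\mathcal V_{j_i+1}$.*

**PROOF.** For $c\in\mathcal V_j$, the vector $y=cA$ has coefficients $y_i=c_i+c_{i-1}U$, where $c_{-1}=0$. For each $U$, the map $(c_0,\dots,c_{j-1})\mapsto(y_0,\dots,y_{j-1})$ is a bijection. Also $y_j=c_{j-1}U=y_{j-1}U$, because $U^2=0$. The coefficients below the top one are therefore independent, uniform, and independent of $U$. It suffices to compare

$$(u_1,\dots,u_r,u_1U,\dots,u_rU)\tag{9}$$

with a uniform $2r$-tuple, where the $u_i$ are independent and uniform in $\mathbb F_2^d$.

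The law of $U$ is invariant under conjugation. Hence the law of (9) is invariant under simultaneous right multiplication by any element of $\mathrm{GL}_d(\mathbb F_2)$. Conditioned on being linearly independent, (9) is thus uniform among linearly independent tuples. The same is true of a uniform tuple.

Given $U$, the vectors $u_iU$ are independent and uniform in a space of dimension $d/2$. They are linearly independent except with probability $2^{r-d/2}$. In that case all of (9) is linearly independent. Indeed, multiplying a linear relation by $U$ shows that the coefficients of the $u_i$ vanish, and then so do the others. A uniform $2r$-tuple is linearly dependent with probability at most $2^{2r-d}$. Both failure probabilities are at most $2^{-d/4}$, which proves the lemma. $\square$

### A.3 Two Indistinguishable Situations

**LEMMA 3.** *Suppose that $\xi M\le Nd/16$ and $N\le2^{d/8-4}$. For every switching rule, there is a scenario in which the two reports are always neighbors and the rule selects the report of network $\rho\neq h$ with probability at least*

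$$2^{-8}\exp(-156\,\xi M/L^2).$$

**PROOF.** Let $\bar l_a=\sum_bK(a,b)l_b^M$. We define three laws for $(a,b,X_1,X_2)$, where $a$ and $b$ are the reports of networks 1 and 2.

Under $Q_1$, the truth is a uniform $a$ and $h=1$. Network 2 reports $b$ with probability $K(a,b)l_b^M(X_2)/\bar l_a(X_2)$. If the denominator is zero, it draws $b$ from $K(a,\cdot)$.

Under $Q_2$, the roles are exchanged. The truth is a uniform $b$, we have $h=2$, and network 1 draws $a$ in the same way from $b$ and $X_1$. Conditioned on the truth, both $Q_1$ and $Q_2$ are scenarios.

Under the auxiliary law $Q_0$, each window is drawn from the report of its own network:

$$Q_0(a,b,x_1,x_2)=|\Theta|^{-1}K(a,b)\,l_a^M(x_1)\,l_b^M(x_2).$$

By (8), on the support of $Q_0$,

$$\frac{Q_1}{Q_0}=\frac{l_a^M(x_2)}{\bar l_a(x_2)},\qquad\frac{Q_2}{Q_0}=\frac{l_b^M(x_1)}{\bar l_b(x_1)}.\tag{10}$$

We bound these two ratios from below. Put $\kappa=\xi M/L^2$.

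*Step 1: removing the top level.* Let $\Omega$ be the event, under $Q_0$, that none of the $2M$ levels equals $L$. Since $v(L)=1/W\le1/2$,

$$1-\xi v(L)\ge e^{-2\xi/W}\ge e^{-12\xi/L^2}.\tag{11}$$

Hence $Q_0(\Omega)\ge e^{-24\kappa}$.

*Step 2: a shift of the levels is hard to detect.* Draw $J$ conditioned on $J<L$. Let $J^+=J+1$ if $J\ge1$, and $J^+=0$ otherwise. Let $l_a^+$ be the law of an observation generated under $a$ with level $J^+$.

We have $|\omega_{j-1}-\omega_j|\le1$ and $\omega_{j-1}+\omega_j\le3\omega_j$ for $1\le j\le L$. Therefore

$$\sum_{j=1}^L\frac{v(j-1)^2}{v(j)}\le1+\sum_{j=1}^L\frac{(v(j-1)-v(j))^2}{v(j)}\le1+\frac{9L}W\le1+\frac{108}{L^2}.$$

The laws $l_a^+$ and $l_a$ arise from their level distributions through the same channel. Data processing for the $\chi^2$ divergence and (11) give

$$\sum_s\frac{l_a^+(s)^2}{l_a(s)}\le\frac{1+108\xi/L^2}{(1-\xi v(L))^2}\le e^{132\xi/L^2}.\tag{12}$$

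*Step 3: the second window looks shifted.* Condition $Q_0$ on $a$ and $\Omega$. The matrices $U_z$ remain independent and uniform. In each cell, the number $Y$ of observations of $X_2$ with nonzero level is binomial with mean at most $\xi M/N\le d/16$. Thus

$$\mathbb P(Y>d/4)\le2^{-d/4}\,\mathbb E2^Y\le2^{-d/4}e^{d/16}\le2^{-d/8}.$$

Condition further on the cells and levels, and apply Lemma 2 in each cell when no count exceeds $d/4$. It follows that the law of $X_2$ given $a$ and $\Omega$ is within total variation distance

$$N\big(2^{-d/8}+2^{-d/4}\big)\le1/8\tag{13}$$

of $(l_a^+)^M$.

*Step 4: the overlap of $Q_1$ and $Q_2$.* Let $\eta=e^{-132\kappa}/64$ and $E_a=\{x:l_a^M(x)<\eta\,\bar l_a(x)\}$. Then $l_a^M(E_a)\le\eta$. By Cauchy–Schwarz and (12),

$$(l_a^+)^M(E_a)\le\sqrt{\eta\, e^{132\kappa}}=1/8.$$

With (13), this gives $Q_0(X_2\in E_a\mid\Omega)\le1/4$. By symmetry, $Q_0(X_1\in E_b\mid\Omega)\le1/4$. Both ratios in (10) are therefore at least $\eta$ on a set of $Q_0$-probability at least $e^{-24\kappa}/2$. Consequently,

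$$\sum\min(Q_1,Q_2)\ge\tfrac12\eta\, e^{-24\kappa}=2^{-7}e^{-156\kappa}.$$

For any rule, the $Q_1$-probability of selecting network 2 plus the $Q_2$-probability of selecting network 1 is at least this overlap. One of the two is at least half of it. Conditioning on a suitable value of the truth gives the required scenario. $\square$

### A.4 Choice of Parameters

Let $g=\max(\gamma,\log\log P)$ and $\Lambda=\log(1/\delta)$. Then $D=(\log P)/g$ and $1\le\Lambda\le D$. For large $P$ we have $1\le g\le(\log P)^{1/3}$. Set

$$\xi=\min(1,2\gamma),\qquad d=48\lceil g\rceil,\qquad L=\big\lceil2(D/\Lambda)^{1/3}\big\rceil,\qquad N=\Big\lfloor\frac{\log P}{2d^2L}\Big\rfloor.$$

We have $d\le96g$ and $2\le L\le3(D/\Lambda)^{1/3}$. Therefore

$$2d^2L=O\big(g^{5/3}(\log P)^{1/3}\big)=O\big((\log P)^{8/9}\big).$$

For $P\ge P_0$ this gives $N\ge1$, and hence $N\ge(\log P)/(4d^2L)$. By (7), $|\Theta|\le P$. Also

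$$N\le\log P\le e^g\le2^{6\lceil g\rceil-4}=2^{d/8-4}.$$

Neighbors are far. If $\gamma<1/2$, the bound in Lemma 1 is at most $1-\xi/2=1-\gamma\le e^{-\gamma}$. If $\gamma\ge1/2$, it equals $3\cdot2^{-12\lceil g\rceil}\le e^{-\gamma}$.

Now suppose that

$$\xi M\le D^{2/3}\Lambda^{1/3}/20000.\tag{14}$$

The remaining hypothesis of Lemma 3 holds, because

$$\frac{Nd}{16}\ge\frac{\log P}{64dL}\ge\frac{D^{2/3}\Lambda^{1/3}}{18432}.$$

Since $L^2\ge4(D/\Lambda)^{2/3}$, (14) also gives $156\,\xi M/L^2\le\Lambda/6$. By Lemma 3, every rule errs in some scenario with probability at least $2^{-8}\delta^{1/6}$. This exceeds $\delta$ when $\delta\le10^{-3}$. So no window satisfying (14) is sufficient. As $1/\xi\ge\lceil1/\gamma\rceil/3$, this proves (6) for $m=2$.

Finally, a rule for $m$ networks with window $M$ yields a rule for two networks with window $(m-1)M$. Keep the first $M$ observations of network 1. Split the window of network 2 into $m-1$ windows, and attach its report to each. Both assumptions are preserved: if network 2 is the non-infected one, any of its copies can serve as $h$. Hence

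$$M^*(P,\gamma,\delta,m)\ge\frac{M^*(P,\gamma,\delta,2)}{m-1},$$

which completes the proof. $\square$
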